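\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ent}{\mathsf{H}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Read}{Read}

\title{The Price of Fixed Coefficients for Nonsmooth Problems\\ with Unknown Smooth Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bundle methods converge linearly on strongly convex piecewise smooth (PWS) functions by solving a quadratic program at every iteration. We ask how much of this speed is available to a method whose iterates are linear combinations of past subgradients with coefficients fixed in advance. For PWS functions with a regular minimizer, we show that the dimension-free oracle complexity of such methods is $\Theta(\log(1/\epsilon)\log\log(1/\epsilon))$. The upper bound is attained by a method that uses no function values, inner products or comparisons. To our knowledge, only bounds polynomial in $1/\epsilon$ were previously known for fixed coefficients. The lower bound holds for a well-conditioned maximum of two smooth functions, and it persists when backtracking, restarts and similar finite-state rules are allowed. Fixed coefficients therefore miss linear convergence by exactly a doubly logarithmic factor.
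\end{abstract}

\section{Introduction}

In the standard classes of convex optimization, worst-case efficiency does not require adaptivity. For smooth and for Lipschitz objectives, the optimal dimension-free rates~\cite{nesterov} are attained by methods of the form
\begin{equation}\label{eq:fixed}
x^t=x^0-\sum_{s<t}h_{ts}f'(x^s),
\end{equation}
where the numbers $h_{ts}$ are computed beforehand from the parameters of the class. We call \eqref{eq:fixed} a \emph{fixed-coefficient method}. Examples include subgradient descent with a prescribed schedule, the heavy-ball method and Nesterov's method.

Piecewise smooth (PWS) functions, which are smooth on each of finitely many unknown regions, appear to be different. Zhang and Sra~\cite{zs} proved that the bundle-level (BL) method~\cite{lnn} minimizes convex PWS functions with quadratic growth at a linear rate, and they contrasted this with the zig-zagging of gradient descent. The BL method obtains its coefficients from a quadratic program built from the oracle's answers. Their analysis leaves open how much of the speedup is due to this computation:
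\[
\fbox{\parbox{0.8\linewidth}{\centering\itshape How fast can a first-order method minimize a PWS function if all its coefficients are chosen before it sees the function?}}
\]

We answer this question for unconstrained strongly convex problems with a regular minimizer. The difficulty is visible in the example
\begin{equation}\label{eq:example}
f(v,u)=\tfrac12v^2+\tfrac12\|u\|^2+|v-\phi(u)|-yv,
\end{equation}
where $\phi$ is smooth and $y$ is an unknown real number. To take a long step along the kink $v=\phi(u)$, one must mix the gradients from its two sides in a proportion that depends on $y$. A bundle method computes this proportion and uses it as a coefficient. A fixed-coefficient method can produce it only through the sequence of sides on which its queries fall, which carries one bit per query.

\subsection{Overview of Existing Approaches}

Two groups of methods are known to be fast on such problems. The first builds cutting-plane models. With $k$ regions, smoothness constant $L$ and growth modulus $\mu$, the BL method needs $O(k^2(L/\mu)\log(1/\epsilon))$ oracle calls~\cite{zs}. Lin and Zhang improved this to $O(k\sqrt{L/\mu}\log(1/\epsilon))$, for both level and proximal bundle methods~\cite{apex,pbm}. The second group exploits the geometry near a nondegenerate minimizer. It includes $\mathcal{VU}$ methods~\cite{ms}, survey descent~\cite{hl}, and the Goldstein-type method of Davis and Jiang~\cite{dj}, whose local complexity is $O(\log^3(1/\epsilon))$; see also~\cite{lp}. All of these methods compute real coefficients from the oracle's answers.

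Much less is known for fixed coefficients. Geometrically decaying stepsizes give linear convergence at a sharp minimum~\cite{goffin}, where there are no smooth directions. Open-loop herding and Frank--Wolfe schemes achieve $O(1/t^2)$ rates on certain problems over polytopes~\cite{cws,wkp}. For a maximum of two smooth strongly convex functions, we know of no earlier bound better than a power of $1/\epsilon$, and of no result that excludes linear convergence.

\subsection{Main Contributions}

\paragraph{i). Nearly Linear Convergence with Fixed Coefficients.}
We construct a method of the form \eqref{eq:fixed} whose error after $t$ queries is $O(\exp(-ct/\log t))$ (Theorem~\ref{thm:upper}). It needs neither a warm start nor a target accuracy, and its constants do not depend on the dimension.

\paragraph{ii). A Matching Lower Bound.}
Every fixed-coefficient method needs $\Omega(\log(1/\epsilon)\log\log(1/\epsilon))$ queries on functions of the form \eqref{eq:example} (Theorem~\ref{thm:lower}). Bundle methods need only $O(\log(1/\epsilon))$ queries on the same functions, so fixed coefficients are not optimal for PWS optimization.

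\paragraph{iii). Limits of Finite-State Adaptivity.}
The lower bound also covers methods that choose their coefficients through yes/no tests and a small discrete memory. Adding backtracking or adaptive restarts to a momentum method therefore cannot yield a dimension-free linear rate.

\paragraph{Organization of the Paper.}
Section~\ref{sec:warm} examines plain subgradient descent. Section~\ref{sec:upper} develops the method, and Section~\ref{sec:lower} proves the lower bound. An interpolation argument is left to the appendix.

\subsection{Related Literature}

\paragraph{Fixed-Coefficient Methods.}
The form \eqref{eq:fixed} is the basic object of performance estimation~\cite{dt,thg}, and it is closely related to the oblivious methods of Arjevani and Shamir~\cite{as}. Their lower bounds come from polynomial approximation on quadratics. Ours comes from counting the information carried by the sequence of visited regions.

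\paragraph{Sources of the Techniques.}
Alternating short steps toward a kink with long steps along it goes back to the ravine method~\cite{gt}. Our greedy expansion of the origin in subgradients is a vector version of the $\beta$-encoder~\cite{ddgv}, and Lemma~\ref{lem:step} is the usual estimate behind herding~\cite{cws} and sharp subgradient descent~\cite{goffin}. Tables of stale gradients are used in incremental aggregated methods~\cite{bhg}. Our refresh schedule is that of harmonic broadcasting~\cite{jt}, whose optimality was proved by an entropy argument in~\cite{es}. The last step of our lower bound follows that argument in spirit, as well as the overlap argument for on-line multiplication~\cite{ca,pfm}.

\subsection{Notation and Assumptions}

We write $B(x;r)$ for the closed Euclidean ball, $x^*$ for the minimizer of $f$, and $f^*=f(x^*)$. Auxiliary notation is local to each section. We assume the following.
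\begin{itemize}
\item The function $f:\R^n\to\R$ is $\mu$-strongly convex, and the oracle returns $f'(x)\in\partial f(x)$.
\item There are regions $X_1,\dots,X_k$ covering $\R^n$ such that $f'$ is $L$-Lipschitz on each region.
\item We have $\|x^0-x^*\|\le R$, and $\|f'(x)\|\le M$ on $B(x^*;R)$.
\end{itemize}
The second assumption holds for a maximum of $k$ convex $L$-smooth functions when the oracle returns the gradient of an active component. By convexity, it implies that $f$ is $(k,2L)$-PWS in the sense of~\cite{zs}.

\section{The Warm-Up: When Only the Stepsize Is Chosen}\label{sec:warm}

The zig-zagging example in~\cite{zs} is $v^2+u^2+|v|$. On that function a single step of size $1/2$ solves for $u$. Coupling the two variables removes this shortcut.

\begin{proposition}\label{prop:gd}
Let $f(v,u)=v^2+u^2+|v(1-u)|$ and $x^0=(0,1/4)$, with an active-component oracle. For any stepsizes $h_t\in[0,1/2]$, however they are chosen, the iterates $x^{t+1}=x^t-h_tf'(x^t)$ satisfy $f(x^t)-f^*\ge2^{-15}(t+1)^{-2}$.
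\end{proposition}

\begin{proof}
Put $w=|v|$. For $u<1$, a step of size $h$ gives
\[
u^+=(1-2h)u+hw,\qquad w^+=|(1-2h)w-h(1-u)|,
\]
so the bounds $0\le u\le1/4$ and $w\le1/2$ are preserved. For $\Phi=u+w^2/2$,
\[
\Phi^+=\Phi-h(2u+2w^2-uw)+\tfrac12h^2(2w+1-u)^2\ge(1-4h)\Phi+\tfrac14h^2 .
\]
We show by induction that $\Phi_t\ge\varphi_t:=1/(128(t+1))$. If $h\le1/4$, the last display gives $\Phi^+\ge\varphi_t-16\varphi_t^2\ge\varphi_{t+1}$. If $h>1/4$, then either $w\ge1/8$ and $u^+\ge1/32$, or $w<1/8$ and $w^+\ge1/8$. In both cases $\Phi^+\ge1/128$. Finally, $f^*=0$ and $f\ge u^2+w^2\ge\Phi^2/2$.
\end{proof}

This function is a maximum of two $1$-strongly convex quadratics, so the Polyak stepsize lies in $[0,1/2]$ and is covered. The function also belongs to the class of the next section, on which suitable linear combinations of past subgradients converge almost linearly.

\section{Nearly Linear Convergence with Fixed Coefficients}\label{sec:upper}

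\subsection{The Problem Setup}

Call a region \emph{active} if its closure contains $x^*$. Along an active region, $f'$ has a limit at $x^*$, which we call the \emph{slope} of that region. Let $\cA$ be the set of slopes, $V$ its linear span, and $P$ the orthogonal projection onto $V$. The subdifferential of a finite convex function is the convex hull of its limiting gradients, so $\conv\cA=\partial f(x^*)\ni0$.

\begin{definition}[Regular Minimizer]\label{def:regular}
The minimizer is \emph{regular} if every $S\subseteq\cA$ with $0\in\conv S$ has $0$ in the interior of $\conv S$ relative to $V$. In that case, by finiteness, some \emph{margin} $\theta>0$ has the following properties.
\begin{itemize}
\item[a)] Inactive regions do not meet $B(x^*;\theta)$.
\item[b)] Distinct slopes are at distance at least $\theta$.
\item[c)] If $S\subseteq\cA$ and $\dist(0,\conv S)\le\theta$, then $\conv S\supseteq V\cap B(0;\theta)$.
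\end{itemize}
We denote by $\cF(k,L,\mu,M,R,\theta)$ the class of all such instances, in all dimensions.
\end{definition}

A maximum of smooth functions has a regular minimizer under the usual nondegeneracy condition, namely affinely independent active gradients and positive multipliers, as in~\cite{hl}. Affine independence is not necessary. If $\cA$ is the vertex set of a cube, as for an $\ell_1$ penalty, it is enough that the origin avoids the hyperplanes of $V$ spanned by vertices.

After dividing $f$ by $M$ and decreasing $\theta$ and $\mu$ if needed, we assume in this section that $M=1$, $\theta\le1$ and $\mu\le L$.

\subsection{The Algorithm and the Key Idea}

Algorithm~\ref{alg:main} takes its long steps along an aggregate $G=\sum_jw_jg_j$, with fixed geometric weights $w_j$. Each $g_j$ is a subgradient close to some slope $a_j$. The step is useful if the slopes nearly cancel, that is, if $a_0,a_1,\dots$ are the ``digits'' of an expansion $\sum_jw_ja_j=0$. The oracle supplies the next digit, because a query displaced in the direction $-G$ returns a slope that reduces the residual.

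Recomputing all the digits for every long step would cost order $\log^2(1/\epsilon)$ queries in total. Instead, we store the displacement $d_j$ that produced digit $j$. We call it a \emph{probe}, and we reuse it to obtain a new subgradient with the same slope. Digit $j$ has an exponentially small weight, so it needs refreshing only once in about $j/2$ epochs. The total cost is then a harmonic sum.

The remaining obstacle is that a probe may point almost along a boundary between regions. It could then return a different slope when reused, and the method cannot test for this. Algorithm~\ref{alg:stab} moves every probe away from the boundaries using only linear operations.

The constants are
\begin{gather*}
K=\frac4\theta,\qquad q=\Big\lceil\frac K\theta\Big\rceil,\qquad \rho=\frac{\theta^2}{20},\qquad \gamma=\rho^{k(q+1)+1},\qquad \Lambda=72KL,\\
\eta=\frac{\mu}{4\Lambda^2},\qquad \beta=1-\frac{\eta\mu}8,\qquad \sigma=\frac{\mu}{7\Lambda},\qquad \omega=\frac14\min\{\sigma\gamma,\eta\mu\}.
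\end{gather*}
The weights and radii are $w_j=(1-\beta)\beta^j$ and $r_m=w_{\max\{m,J\}}/(24L)$, where the integer $J$ is so large that
\begin{equation}\label{eq:J}
\beta^{J/2}\le\frac{\mu}{288L},\qquad r_0\le\min\Big\{\frac R3,\frac\theta3,\frac{\omega}{5KL}\Big\}.
\end{equation}

\begin{algorithm}[ht]
\caption{The Harmonic Refresh Method}\label{alg:main}
\begin{algorithmic}[1]
\State\label{ln:burn} From $x^0$, take $\lceil\ln(2R^2/r_0^2)/(2\mu^2r_0^2)\rceil$ subgradient steps of size $\mu r_0^2$, ending at $z^0$.
\For{$m=0,1,2,\dots$}
\State\label{ln:return} From $z^m$, take $\lceil2K/(\omega\theta)\rceil$ subgradient steps of size $\omega r_m/K$, ending at $\bar z^m$.
\State In this epoch, let $\Read(d)$ denote the oracle call $f'(\bar z^m+\sigma r_md)$.
\State\label{ln:test} If $m=0$, set $p_l\gets\Read(-\sum_{i<l}p_i)$ for $l=1,\dots,q$.
\State\label{ln:refresh} Set $g_j\gets\Read(d_j)$ for each $j<m$ such that $j<J$ or $\lceil j/2\rceil$ divides $m-j$.
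\State Set $G\gets\sum_{j<m}w_jg_j$, \ $d_m\gets\textsc{Stabilize}(-G/w_m)$ \ and \ $g_m\gets\Read(d_m)$.
\State Set $z^{m+1}\gets z^m$ if $m<J$, and $z^{m+1}\gets\bar z^m-\eta G$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{The Subroutine $\textsc{Stabilize}(d)$}\label{alg:stab}
\begin{algorithmic}[1]
\For{$i=0,\dots,k-1$}
\State Set $s\gets\rho^{i(q+1)}$ and $\tau\gets s\rho^{q+1}$.
\State Set $e_0\gets\Read(d)$, and $e_l\gets\Read(d+\tau p_l)$ for $l=1,\dots,q$.
\State Set $d\gets d+s\sum_{l=1}^q\rho^l(e_l-e_0)$.
\EndFor
\State \Return $d$.
\end{algorithmic}
\end{algorithm}

Every branch depends only on counters, and every vector operation is a linear combination with prescribed coefficients. Hence the query points, listed in order as $x^0,x^1,\dots$, have the form \eqref{eq:fixed}.

\subsection{The Convergence Guarantee}

\begin{theorem}\label{thm:upper}
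There are $C,c>0$, depending only on $(k,L,\mu,M,R,\theta)$, such that on every instance in $\cF(k,L,\mu,M,R,\theta)$ the query points of Algorithm~\ref{alg:main} satisfy
\[
f(x^t)-f^*\le C\exp\Big(-\frac{ct}{\log(t+2)}\Big),\qquad\forall t\ge0 .
\]
In particular, accuracy $\epsilon$ is reached after $O(\log(1/\epsilon)\log\log(1/\epsilon))$ oracle calls.
\end{theorem}

The proof is in the next subsection. Two features of the result should be noted. First, the guarantee holds at every query, so no function values are needed to select the output. Second, the theorem is sharp only in its dependence on $\epsilon$. The constants are very large, and both they and the coefficients depend on the margin. The bundle methods of~\cite{zs,apex,pbm} require no margin, only quadratic growth, and they allow constraints. We do not know whether the same rate is possible with fixed coefficients when the minimizer is not regular.

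\subsection{The Detailed Convergence Proof}

Translate so that $x^*=0$. For $\|x\|\le\theta$, let $a(x)$ be the slope of a region containing $x$. Lipschitz continuity on that region and strong monotonicity of $\partial f$ give, for all $a'\in\cA$,
\begin{equation}\label{eq:basic}
\|f'(x)-a(x)\|\le L\|x\|,\qquad \ip{f'(x)-a'}{x}\ge\mu\|x\|^2,\qquad \ip{a(x)-a'}{x}\ge-L\|x\|^2 .
\end{equation}
The third inequality follows from the first two. All slopes have norm at most $1$, and Definition~\ref{def:regular}c) with $S=\cA$ gives
\begin{equation}\label{eq:sharp}
\max_{a\in\cA}\ip{a}{x}\ge\theta\|Px\|,\qquad\forall x\in\R^n.
\end{equation}
We use the following estimate three times.

\begin{lemma}\label{lem:step}
If $h>0$, $\|g\|\le1$ and $\ip gv\ge\theta\|v\|-h$, then $\|v-hg\|\le\max\{\|v\|-h\theta/2,\ Kh\}$.
\end{lemma}

\begin{proof}
We have $\|v-hg\|^2\le\|v\|^2-2h\theta\|v\|+3h^2$. If $\|v\|\ge3h/\theta$, this is at most $(\|v\|-h\theta/2)^2$. Otherwise $\|v-hg\|\le3h/\theta+h\le Kh$.
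\end{proof}

The next lemma shows that, after Line~\ref{ln:return}, $\Read$ approximately maximizes linear functions over $\cA$. By the \emph{slope of a reading} we mean $a(y)$, where $y$ is its query point.

\begin{lemma}[Readings]\label{lem:read}
Suppose that $\|z^m\|\le r:=r_m$.
\begin{itemize}
\item[a)] All points $x$ visited in Line~\ref{ln:return} satisfy $\|x\|^2\le(1+\omega)r^2$. Moreover, $\|P\bar z^m\|\le\omega r$.
\item[b)] If $\|d\|\le3K$, the query point $y$ of $\Read(d)$ satisfies $\|y-\bar z^m\|\le\mu r/(168L)$ and $\|y\|\le3r$. The slope $a$ of the reading satisfies
\[
\|\Read(d)-a\|\le3Lr\le\gamma,\qquad \ip{a-a'}{d}\ge-\gamma\quad\forall a'\in\cA .
\]
\end{itemize}
\end{lemma}

\begin{proof}
\textit{Part a).} Let $h=\omega r/K$. The number $T$ of steps satisfies $Th\theta/2\ge r$ and $T\le K^2/\omega$. Each step increases $\|x\|^2$ by at most $h^2$, and $Th^2\le\omega r^2$. This proves the first claim by induction. By \eqref{eq:basic} and \eqref{eq:sharp},
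\[
\ip{f'(x)}{Px}=\ip{f'(x)}{x}-\ip{f'(x)-a(x)}{x-Px}\ge\theta\|Px\|-L\|x\|^2 ,
\]
and $L\|x\|^2\le2Lr^2\le h$ by \eqref{eq:J}. Applying Lemma~\ref{lem:step} with $v=Px$ and $g=Pf'(x)$ at each step gives $\|P\bar z^m\|\le Kh=\omega r$.

\textit{Part b).} The bounds on $y$ follow from $3K\sigma=\mu/(168L)$. By \eqref{eq:J}, $9Lr\le\omega\le\gamma$, so the first inequality follows from \eqref{eq:basic}. For the second,
\[
\sigma r\ip{a-a'}{d}=\ip{a-a'}{y}-\ip{a-a'}{P\bar z^m}\ge-9Lr^2-2\omega r\ge-\sigma r\gamma.\qedhere
\]
\end{proof}

Call $d$ \emph{stable with slope $a$} if $\|d\|\le3K$ and $\ip{a-a'}{d}>\gamma$ for all $a'\in\cA\setminus\{a\}$. By Lemma~\ref{lem:read}b), a stable probe is read with slope $a$ in every epoch $m$ with $\|z^m\|\le r_m$.

\begin{lemma}[Stabilization]\label{lem:stab}
Suppose that $\|z^0\|\le r_0$ and $\|z^m\|\le r_m$. If Algorithm~\ref{alg:stab} is called in epoch $m$ on an input of norm at most $2K+1/4$, then its output $d^+$ is stable and lies within $1/4$ of the input.
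\end{lemma}

\begin{proof}
\textit{The test directions.} Let $c_l$ be the slope of the reading $p_l$ in Line~\ref{ln:test}, and let $v_l=-\sum_{i\le l}c_i\in V$. Suppose that $\|v_{l-1}\|\le K$. The probe defining $p_l$ lies within $q\gamma$ of $v_{l-1}$, so Lemma~\ref{lem:read}b) and \eqref{eq:sharp} give
\[
\ip{c_l}{v_{l-1}}\ge\theta\|v_{l-1}\|-(2q+1)\gamma\ge\theta\|v_{l-1}\|-1 .
\]
Lemma~\ref{lem:step} with $h=1$ yields $\|v_l\|\le K$. By induction, the mean of $c_1,\dots,c_q$ has norm at most $K/q\le\theta$. Parts b) and c) of Definition~\ref{def:regular} then show that for any distinct $a,a'\in\cA$,
\begin{equation}\label{eq:test}
\max_l\ip{a'-a}{p_l}\ge\theta^2-2\gamma .
\end{equation}

\textit{Size of the updates.} Each positive power of $\rho$ occurs at most once as a coefficient in the updates of $d$, and it multiplies a vector of norm at most $2$. The terms with exponent at least $\nu$ therefore have total norm at most $4\rho^\nu$. So all probes in the call, and $d^+$, lie within $5\rho\le1/4$ of the input, and Lemma~\ref{lem:read}b) applies to them. Replacing the readings in one round by their slopes changes its update by at most $\gamma$. Note also that $\rho\tau\ge\gamma$ in every round.

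Now consider one round. Let $d$ be its starting probe and $a$ the slope of $e_0$.

\textit{Case 1: all the $e_l$ have slope $a$.} For $a'\ne a$, choose $l$ as in \eqref{eq:test}. From $\ip{a-a'}{d+\tau p_l}\ge-\gamma$ we get $\ip{a-a'}{d}\ge\tau\theta^2-3\gamma$. Since $\|d^+-d\|\le\gamma+4\rho\tau$,
\[
\ip{a-a'}{d^+}\ge\tau(\theta^2-8\rho)-5\gamma=12\rho\tau-5\gamma>\gamma .
\]
Hence $d^+$ is stable.

\textit{Case 2: some $e_l$ has slope $a'\neq a$.} Take the first such $l$. Then $\ip{a'-a}{d}\ge-\gamma-2\tau$. The probe $\bar d$ at the end of this round, or of any later round, satisfies $\|\bar d-d-s\rho^l(a'-a)\|\le\gamma+4s\rho^{l+1}$. Since $\gamma\le\tau\le s\rho^{l+1}$,
\[
\ip{a'-a}{\bar d}\ge s\rho^l\theta^2-10s\rho^{l+1}-3\gamma=10s\rho^{l+1}-3\gamma>\gamma .
\]
Thus $a$ is not the slope of $e_0$ in any later round, and $a$ does not maximize $\ip{\cdot}{d^+}$ over $\cA$.

If all $k$ rounds were in Case 2, then $k$ distinct slopes would fail to be maximizers. This is impossible because $|\cA|\le k$. So some round is in Case 1.
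\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each step of Line~\ref{ln:burn} satisfies
\[
\|x^+\|^2-r_0^2/2\le(1-2\mu^2r_0^2)(\|x\|^2-r_0^2/2).
\]
Hence these iterates stay in $B(0;R)$, and $\|z^0\|\le r_0$. We prove by induction that at the start of epoch $m$,
\begin{itemize}
\item[(i)] $\|z^m\|\le r_m$;
\item[(ii)] each $d_j$ with $j<m$ is stable, with some slope $a_j$;
\item[(iii)] the residual $S_m=\sum_{j<m}w_ja_j$ satisfies $\|S_m\|\le2Kw_m$.
\end{itemize}
These hold for $m=0$. Assume them up to $m$, and write $r=r_m$ and $x=\bar z^m$.

\textit{Staleness.} After Line~\ref{ln:refresh}, the reading $g_j$ is at most $j/2$ epochs old. By (ii) and Lemma~\ref{lem:read}b), $\|g_j-a_j\|\le3Lr\beta^{-j/2}$. Therefore, for every $i\ge0$,
\begin{equation}\label{eq:stale}
\sum_{i\le j<m}w_j\|g_j-a_j\|\le3Lr(1-\beta)\sum_{j\ge i}\beta^{j/2}\le6Lr\beta^{i/2}.
\end{equation}
In particular, $\|G-S_m\|\le6Lr\le w_m/4$.

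\textit{The new digit.} By Lemma~\ref{lem:stab}, $d_m$ is stable with some slope $a_m$, and $\|w_md_m+S_m\|\le w_m/2$. Since $a_m$ maximizes $\ip{\cdot}{d_m}$ over $\cA$, \eqref{eq:sharp} gives $\ip{a_m}{-S_m}\ge\theta\|S_m\|-w_m$. Lemma~\ref{lem:step} with $v=-S_m$ and $h=w_m$ yields
\[
\|S_{m+1}\|\le(2K-\theta/2)w_m\le2Kw_{m+1},
\]
where we used $1-\beta\le K^{-2}=\theta/(4K)$. This proves (ii) and (iii) for $m+1$.

\textit{The long step.} If $m<J$, then (i) is unchanged. Let $m\ge J$. Then $w_m=24Lr$, so $\|S_m\|$ and $\|G\|$ are at most $\Lambda r$. Decompose
\[
\ip Gx=\ip{S_m}{Px}+\sum_{j<J}w_j\ip{g_j-a_j}{x}+\sum_{J\le j<m}w_j\ip{g_j-a_j}{x}.
\]
The first term is at least $-\Lambda\omega r^2\ge-\mu r^2/24$. By \eqref{eq:stale}, \eqref{eq:J} and $\|x\|\le2r$, the last term is also at least $-\mu r^2/24$. For $j<J$, the reading $g_j$ was taken in the current epoch, at some point $y_j$. By \eqref{eq:basic} and Lemma~\ref{lem:read}b),
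\[
\ip{g_j-a_j}{x}\ge\mu\|y_j\|^2-3Lr\|y_j-x\|\ge\mu\|x\|^2-7Lr\|y_j-x\|\ge\mu\|x\|^2-\frac{\mu r^2}{24}.
\]
These readings have total weight $1-\beta^J\in[1/2,1]$. Altogether, $\ip Gx\ge\frac\mu2\|x\|^2-\frac\mu8r^2$. Using $\eta^2\Lambda^2=\eta\mu/4$ and $\omega\le\eta\mu/4$, we obtain
\[
\|x-\eta G\|^2\le(1-\eta\mu)(1+\omega)r^2+\frac{\eta\mu}2r^2\le\Big(1-\frac{\eta\mu}4\Big)r^2\le\beta^2r^2 .
\]
This completes the induction.

\textit{Counting queries.} Apart from refreshing the digits $j\ge J$, each epoch makes $O(1)$ queries. Up to epoch $m$, digit $j\ge J$ is refreshed at most $2m/j$ times. So epoch $m$ ends after $O((m+1)\log(m+2))$ queries. Every query point of that epoch lies in $B(0;3r_m)$, and hence has optimality gap at most $3r_m=O(\beta^m)$. The theorem follows.
\end{proof}

\section{The Matching Lower Bound}\label{sec:lower}

We now show that the harmonic overhead cannot be avoided, even with a limited amount of adaptivity.

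\subsection{The Problem Setup and the Lower Bound}

\begin{definition}[Finite-State Method]\label{def:fs}
A method with $\ell$ \emph{bits of control} generates
\[
x^t=\sum_{s<t}\big(\alpha_{ts}x^s-h_{ts}f'(x^s)\big),\qquad t=1,\dots,N,
\]
where the coefficients in row $t$ are prescribed functions of a state $\chi_t\in\{0,1\}^\ell$. The state $\chi_0$ is prescribed, and $\chi_{t+1}$ is a prescribed function of $t$, $\chi_t$ and one test bit $c_t$. The test bit may depend in any way on $f$ and on the run. The prescribed data do not depend on $f$ or on the dimension.
\end{definition}

Fixed-coefficient methods have $\ell=0$. The coefficients may have any sign and size, and they may be tuned to $N$ and $\epsilon$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and consider a method with at most $\sqrt{\log_2(1/\epsilon)}$ bits of control. If $\min_{t\le N}f(x^t)-f^*\le\epsilon$ on every instance in $\cF(2,\frac32,\frac12,5,1,\frac14)$ of the form \eqref{eq:example} with $x^0=0$, then
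\[
N\ge c\log(1/\epsilon)\log\log(1/\epsilon).
\]
\end{theorem}

We record three consequences and limitations. First, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the complexity of fixed-coefficient methods on this class up to a constant factor. Second, a bounded number of tests or auxiliary vectors per iteration can be accommodated by adding iterates, and a counter takes $O(\log N)$ bits. The theorem thus applies to momentum methods with geometric backtracking, restarts, or returns to the best iterate. Third, the dimension of the hard instance grows as $\epsilon$ decreases, so the theorem makes no claim in fixed dimension.

\subsection{The Key Idea}

We divide the coordinates of $u$ in \eqref{eq:example} into stages at rapidly decreasing scales. A stage becomes visible only after the earlier stages have been solved accurately. Solving it requires multiplying its new gradients by $y$. Therefore, in any time window in which the method gains $i$ digits of accuracy, the signs of $v-\phi(u)$ and the test bits should reveal about $i$ leading digits of $y$. Conveying this information in windows of every length costs a harmonic sum.

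The difficulty is that a query need not be accurate enough to see the current stage. The set of queries that do see it might encode digits of $y$ learned before the window. To close this second channel, we give each stage many layers. We then show that in one of them, the pattern of responses can be reconstructed from the window alone, apart from a few exceptions.

\subsection{The Hard Instances}

Let $m$ be the largest power of two with $3m^8\le\log_2(1/\epsilon)$. All estimates below are for sufficiently large $m$. We may assume that $N\le m^8\log_2m$, since otherwise the theorem holds. Set
\[
D=m^7,\qquad Q=m^2,\qquad \zeta=m^{-30},\qquad \tau_q=\zeta^{2q+1}.
\]
Let $\mathcal Y\subset[1/4,1/2]$ be the set of numbers with binary expansion $0.01y_1y_2\dots y_{mD}$.

\paragraph{Transcripts.}
On \eqref{eq:example}, the oracle returns $(v+b-y,\ u-b\nabla\phi(u))$, where $b=1$ if $v\ge\phi(u)$ and $b=-1$ otherwise. The \emph{transcript} of a run is $\omega=(b_t,c_t)_{t<N}$, and there are at most $4^N$ possible transcripts. Writing $x^t=(v_t,u_t)$ and using $u_0=0$, we have
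\begin{equation}\label{eq:A}
u_t=\sum_{s<t}A_{ts}\nabla\phi(u_s),\qquad A=(I-\alpha+h)^{-1}h\operatorname{diag}(b).
\end{equation}
Here $\alpha$ and $h$ are the strictly lower triangular coefficient matrices. Thus $A$ is a function of $\omega$. By triangularity, $A_{ts}$ depends only on $b_s$ and $\chi_{s+1},\dots,\chi_t$.

\paragraph{A Layered Vector Field.}
Fix $y\in\mathcal Y$. We use an initial layer $0$, followed by stages $j=1,\dots,m+1$. Each stage has layers $(p,q)$ with $0\le p,q\le Q$, ordered first by $q$ and then by $p$. Layer $l$ has a \emph{mesh} $\delta_l$, an \emph{amplitude} $r_l=\zeta^3\delta_l$, and two \emph{shifts} $\xi_l,\xi_l'\in[0,1)$. It also has a countable set of labels $\lambda$, each with its own coordinate vector $e^l_\lambda$, and an additional \emph{null} label, for which $e^l_\lambda=0$.

For a finitely supported vector $u$, let $u^l$ be its part in layer $l$ and $u^{<l}$ its part in the earlier layers. Let $[z]_l=\lfloor z/\delta_l+\xi_l\rfloor$, applied coordinatewise. We define labels $\lambda_l(u)$, each depending only on $u^{<l}$, and put
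\[
F(u)=\sum_lr_le^l_{\lambda_l(u)} .
\]
The equation $U_*=yF(U_*)$ then determines a point $U_*$ layer by layer. The layers are as follows.
\begin{itemize}
\item Layer $0$ has mesh $1$ and a constant non-null label.
\item Layer $l=(0,0)$ of stage $j$, called its \emph{gate}, has mesh $2^{-jD}$. Its label is ``open'' if $[u^{<l}]_l=[U_*^{<l}]_l$, and null otherwise.
\item Layer $l=(p+1,q)$ has mesh $\tau_qr_{(p,q)}$. Its label is the integer vector $[u^{(p,q)}]_l$, and the zero vector is the null label.
\item Layer $(0,q+1)$ has half the mesh of the preceding layer. Its label is the tuple of labels of the layers $(0,q),\dots,(Q,q)$, and the all-null tuple is the null label.
\end{itemize}
Within a stage, the mesh shrinks by a total factor of $2^{O(m^6\log m)}$. Hence every mesh is at most half the preceding one, and
\begin{equation}\label{eq:amp}
r_l\ge2^{-(j+1/4)D}\qquad\text{for every layer $l$ of stage $j$.}
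\end{equation}

Call $u$ \emph{safe} if, for every layer $l$, each coordinate $z$ of $u^{<l}$ satisfies $\dist(z/\delta_l+\xi_l,\mathbb Z)\ge\zeta$, and each coordinate $z$ of $u^l$ satisfies $\dist(z/\delta_l+\xi_l',\mathbb Z)\ge\zeta$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:interp}
Suppose that finitely many safe points, together with their images under $F$, lie in a finite-dimensional coordinate subspace. Then some function on that subspace has a $\frac12$-Lipschitz gradient which equals $F$ at those points.
\end{lemma}

\paragraph{Ideal Runs.}
For any transcript $\omega$, with matrix $A$, define $U_t=\sum_{s<t}A_{ts}F(U_s)$ for $0\le t\le N$. Let $\Omega=\{0,\dots,N,*\}$. We call $(U_t)_{t\in\Omega}$ the \emph{ideal run} of $(y,\omega)$, and we call it safe if all its points are safe.

\begin{lemma}[Realization]\label{lem:real}
Under the hypothesis of Theorem~\ref{thm:lower}, there is a list of $m^9$ choices of the shifts, independent of $y$, with the following property. For every $y\in\mathcal Y$, there are a transcript $\omega$ and a choice in the list for which the ideal run of $(y,\omega)$ is safe and
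\begin{equation}\label{eq:accurate}
\min_{t\le N}\|U_t-U_*\|\le2^{-(m+2)D}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $(y,\omega)$ and draw all shifts independently and uniformly. The vector $U_t^{<l}$ is independent of $\xi_l$, and $U_t^l$ is independent of $\xi_l'$. There are $O(m^5)$ layers and $O(m^9)$ points, and each point has $O(m^{14})$ distinct coordinate values. So the run is unsafe with probability $O(m^{28}\zeta)\le1/2$. Now make $m^9$ independent draws. Since $2^{mD}4^N2^{-m^9}<1$, we can fix the list so that every pair $(y,\omega)$ has a safe run for some choice in it.

Fix $y$. For each choice $i$ in the list, apply Lemma~\ref{lem:interp} to the points of all its safe runs, over all $\omega$, to get a function $\phi_i$. Discard the choices that have no safe run. Let $\phi$ be the sum of the $\phi_i$, each acting on its own block of variables. Then $\nabla\phi$ is $\frac12$-Lipschitz. Let $u^*$ be the point whose blocks are the respective points $U_*$. We have $u^*=y\nabla\phi(u^*)$ and $\|\nabla\phi(u^*)\|\le2\zeta^3m^{9/2}\le1$. Add a constant to $\phi$ so that $\phi(u^*)=0$.

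The function \eqref{eq:example} is now a maximum of two $\frac12$-strongly convex, $\frac32$-smooth functions. At $x^*=(0,u^*)$ both are active, and their gradients are $(\pm1-y)(1,-\nabla\phi(u^*))$. These point in opposite directions and have norms in $[1/2,3]$. Hence $x^*$ is the minimizer, and the instance belongs to $\cF(2,\frac32,\frac12,5,1,\frac14)$.

Run the method on this instance, let $\omega$ be its transcript, and take a choice $i$ for which the run of $(y,\omega)$ is safe. By \eqref{eq:A} and induction on $t$, block $i$ of $u_t$ equals $U_t$. By strong convexity, some iterate lies within $2\sqrt\epsilon\le2^{-(m+2)D}$ of $x^*$.
\end{proof}

\subsection{The Detailed Proof of the Lower Bound}

Consider a run supplied by Lemma~\ref{lem:real}. Let $t_j$ be the first time $t\le N$ at which the gate of stage $j$ is open at $U_t$. If this gate is open, then all coordinates of $U_t$ in the layers before it are within $2^{-jD}$ of those of $U_*$. Conversely, since $U_*$ is safe, the gate is open whenever these differences are smaller than $\zeta2^{-jD}$. Together with \eqref{eq:accurate}, this shows that the times exist and that
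\[
1\le t_1\le t_2\le\dots\le t_{m+1}\le N .
\]
Here $t_1\ge1$ because $U_0=0$, while the coordinate of $U_*$ in layer $0$ is $y\zeta^3>2^{-D}$.

Fix a stage $j$. Induction over its layers gives two facts. All times $t<t_j$ have null labels throughout the stage, because $A$ is lower triangular. The index $*$ never has a null label, because $y/\tau_q\ge1$.

Let $\Pi_{p,q}$ be the partition of $\Omega$ by the labels of layer $(p,q)$. Its null class is the class of $0$. Extend $A$ to $\Omega$ by $A_{**}=y$ and zeros elsewhere, and write $A_t(C)=\sum_{s\in C}A_{ts}$. The coordinate of $U_t$ that belongs to a non-null class $C\in\Pi_{p,q}$ is $r_{(p,q)}A_t(C)$. Consequently, $s$ and $t$ lie in the same class of $\Pi_{p+1,q}$ if and only if
\begin{equation}\label{eq:next}
\big\lfloor A_s(C)/\tau_q+\xi_{(p+1,q)}\big\rfloor=\big\lfloor A_t(C)/\tau_q+\xi_{(p+1,q)}\big\rfloor\quad\text{for all non-null }C\in\Pi_{p,q}.
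\end{equation}

Order $\Omega$ as $0<1<\dots<N<*$. The \emph{pointer} of $t$ in a partition is the previous member of its class, or ``none'' if there is no such member. Let $d(\Pi,\Pi')$ count the indices whose pointers differ in $\Pi$ and $\Pi'$.

\begin{lemma}[An Almost Stationary Layer]\label{lem:stationary}
In every stage there are $p,q<Q$ with $d(\Pi_{p,q},\Pi_{p+1,q})\le6(N+2)\log_2(N+2)/Q$.
\end{lemma}

\begin{proof}
We first show, by induction on $p$, that $\Pi_{p,q+1}$ refines $\Pi_{p',q}$ whenever $p\le p'\le Q$. For $p=0$ this follows from the definition of layer $(0,q+1)$. Assume it for $p$ and some $p'<Q$, and let $s,t$ share a class of $\Pi_{p+1,q+1}$. By \eqref{eq:next}, $|A_s(C)-A_t(C)|<\tau_{q+1}$ for every non-null $C\in\Pi_{p,q+1}$. A non-null class $C'\in\Pi_{p',q}$ is a union of at most $N+1$ such classes. Hence
\[
|A_s(C')-A_t(C')|<(N+1)\zeta^2\tau_q<\zeta\tau_q .
\]
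Since $U_s$ is safe, these two numbers have the same rounding in layer $(p'+1,q)$. So $s$ and $t$ share a class of $\Pi_{p'+1,q}$, as required.

Next, let $E(\Pi)=\sum_{C\in\Pi}|C|\log_2|C|$. This lies between $0$ and $\bar E=(N+2)\log_2(N+2)$. Split one class into parts $C_1,C_2$ with $|C_1|\le|C_2|$. Only the members of $C_1$ and their successors can change pointers, and $E$ drops by at least $|C_1|$. It follows that $d(\Pi,\Pi')\le2(E(\Pi)-E(\Pi'))$ whenever $\Pi'$ refines $\Pi$. Since $\Pi_{p,q+1}$ refines both $\Pi_{p,q}$ and $\Pi_{p+1,q}$,
\[
d(\Pi_{p,q},\Pi_{p+1,q})\le2\big(E(\Pi_{p,q})-E(\Pi_{p,q+1})\big)+2\big(E(\Pi_{p+1,q})-E(\Pi_{p,q+1})\big).
\]
Sum over $0\le p,q<Q$. The first differences telescope along $Q$ lines, and the second along at most $2Q$ antidiagonals. The sum is therefore at most $6Q\bar E$, and it has $Q^2$ terms.
\end{proof}

For $1\le j<j'\le m+1$, define the \emph{window}
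\[
W_{[j,j')}=\big(t_j,\dots,t_{j'},\ (b_t,c_t)_{t_j\le t<t_{j'}}\big).
\]

\begin{lemma}[Decoding a Window]\label{lem:decode}
The digits $y_1,\dots,y_{(j'-j)D/2}$ can be recovered from $W_{[j,j')}$ and at most $D/4$ bits of advice, by a rule that does not depend on $y$.
\end{lemma}

\begin{proof}
Take $(p,q)$ from Lemma~\ref{lem:stationary} for stage $j$. Let $\Pi=\Pi_{p,q}$, and let $C_*\in\Pi$ be the class of $*$. Call $t$ an \emph{exception} if its pointers in $\Pi$ and $\Pi_{p+1,q}$ differ. The advice consists of
\begin{itemize}
\item the index of the choice of shifts, the pair $(p,q)$, and the state $\chi_{t_j}$;
\item the exceptions, with their pointers in $\Pi$;
\item a member of $C_*$ smaller than $t_{j'}$, if there is one;
\item one further bit, specified below.
\end{itemize}
Its length is $O(m^4+N\log^2m/Q)=O(m^6\log^3m)\le D/4$.

The state and the window determine $A_{ts}$ for $t_j\le s<t\le t_{j'}$. We reconstruct $\Pi$ on $\{0,\dots,t_{j'}-1\}$ in time order. All times before $t_j$ are null. Suppose that $\Pi$ is known on $\{0,\dots,t-1\}$. Non-null classes contain no time before $t_j$, and $A$ is strictly lower triangular on $\{0,\dots,N\}$. So we can compute $A_s(C)$ for every $s\le t$ and every non-null class $C$, where classes that have not yet appeared give zero. By \eqref{eq:next}, this determines the pointer of $t$ in $\Pi_{p+1,q}$. That is also its pointer in $\Pi$, unless $t$ is an exception, in which case the advice supplies the pointer.

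We can now compute $A_{t_{j'}}(C_*)$. The gate of stage $j'$ is open at time $t_{j'}$, so $r_{(p,q)}|A_{t_{j'}}(C_*)-y|\le2^{-j'D}$. By \eqref{eq:amp},
\[
|A_{t_{j'}}(C_*)-y|\le2^{-(j'-j-1/4)D}.
\]
This leaves at most two candidates for the required digits, and the last bit of advice selects one.
\end{proof}

It remains to add up the information over windows of all lengths.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each $y$, fix a run as in Lemma~\ref{lem:real}. Draw $y$ uniformly from $\mathcal Y$, so that the windows become random variables. Write $\Ent$ for entropy in bits. For $0\le a\le\log_2m$, let $Z_a=(y_1,\dots,y_{2^aD/2})$. Let $\mathcal I_a$ be the partition of $[1,m+1)$ into $m/2^a$ consecutive intervals of length $2^a$, and put
\[
\Sigma_a=\sum_{I\in\mathcal I_a}\Ent(W_I\mid Z_a)\ge0 .
\]
Let $a\ge1$ and $I\in\mathcal I_a$. Lemma~\ref{lem:decode} gives $\Ent(Z_a\mid W_I)\le D/4$. Since $Z_{a-1}$ is a function of $Z_a$, the chain rule gives
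\[
\Ent(W_I\mid Z_{a-1})-\Ent(W_I\mid Z_a)=\Ent(Z_a\mid Z_{a-1})-\Ent(Z_a\mid W_I,Z_{a-1})\ge\frac{2^aD}4-\frac D4\ge\frac{2^aD}8 .
\]
The window $W_I$ is determined by the windows of the two halves of $I$. By subadditivity,
\[
\Sigma_{a-1}\ge\sum_{I\in\mathcal I_a}\Ent(W_I\mid Z_{a-1})\ge\Sigma_a+\frac{mD}8 .
\]
Hence $\Sigma_0\ge\frac18m^8\log_2m$. On the other hand, $W_{[j,j+1)}$ consists of two times and $2(t_{j+1}-t_j)$ bits, so
\[
\Sigma_0\le\sum_{j=1}^m\big(2\log_2(N+1)+2\,\mathbb E[t_{j+1}-t_j]\big)\le2m\log_2(N+1)+2N .
\]
It follows that $N\ge m^8\log_2m/17$. Since $m^8=\Theta(\log(1/\epsilon))$, the theorem is proved.
\end{proof}

\section{Appendix}

We use the following interpolation theorem~\cite{wells,thg}. Given finitely many triples $(u_i,g_i,\phi_i)$ in a Euclidean space, there is a function with $\kappa$-Lipschitz gradient that has value $\phi_i$ and gradient $g_i$ at each $u_i$, provided that for all $i,j$,
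\begin{equation}\label{eq:wells}
\Big|\phi_i-\phi_j-\tfrac12\ip{g_i+g_j}{u_i-u_j}\Big|+\frac1{4\kappa}\|g_i-g_j\|^2\le\frac\kappa4\|u_i-u_j\|^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Assign to each safe point $u$ the value
\[
\phi(u)=\sum_lr_l\delta_l\,\operatorname{frac}\big(u^l_{\lambda_l(u)}/\delta_l+\xi_l'\big),
\]
where $\operatorname{frac}$ denotes the fractional part and null labels contribute zero. Let $u,u'$ be safe points at distance $\Delta>0$. Call layer $l$ \emph{coarse} if $\zeta\delta_l>\Delta$. The coarse layers form an initial segment.

In a coarse layer, safety implies that $u$ and $u'$ have the same rounding $[\,\cdot\,]_l$ on the earlier layers. By induction, they have the same label. Safety for the shift $\xi_l'$ shows that the corresponding term of $\phi$ is affine between $u$ and $u'$, with gradient $r_le^l_{\lambda_l(u)}$. So the coarse layers contribute nothing to $F(u)-F(u')$ or to the first term of \eqref{eq:wells}.

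The other layers have $\delta_l\le\Delta/\zeta$. Since the meshes at least halve from layer to layer, their amplitudes sum to at most $2\zeta^2\Delta$. Therefore $\|F(u)-F(u')\|\le4\zeta^2\Delta$, and
\[
\Big|\phi(u)-\phi(u')-\tfrac12\ip{F(u)+F(u')}{u-u'}\Big|\le\sum_{l\text{ not coarse}}r_l(\delta_l+\Delta)\le4\zeta\Delta^2 .
\]
For small $\zeta$, these two bounds give \eqref{eq:wells} with $\kappa=1/2$.
\end{proof}

\end{document}
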